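\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Estimating Heterogeneous Total and Separable Effects on Survival Outcomes Faster Than the Product Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censoring unbiased transformations (CUTs) allow learners built for continuous outcomes to estimate heterogeneous treatment effects (HTE) under censoring and competing risks. Known oracle inequalities for these learners contain the product of the errors in the event and censoring models. For separable effects, the known multiple robustness result also requires a correct cause-specific hazard. We show that errors common to the two treatment arms largely cancel. In particular, a CUT can recover separable effects when both cause-specific hazard models are wrong. We then construct a learner that selects between-arm hazard contrasts from libraries, and prove an oracle inequality with leading constant one. In its remainder, the event--censoring product is multiplied by the effect size, and the product of the two cause-specific errors is replaced by terms involving the approximation errors of the libraries. This remainder is never of larger order than the product rate and can be polynomially smaller. A minimax lower bound shows that its dependence on seven error levels and on the effect size is optimal whenever it is below the size of the effect itself.
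\end{abstract}

\noindent{\it Keywords:} Censoring unbiased transformation; competing risks; minimax lower bound; multiple robustness; oracle inequality; separable effects

\section{Introduction}

Heterogeneous treatment effects (HTE) on time-to-event outcomes are harder to learn than effects on continuous outcomes, because subjects can be censored or can fail from a competing cause. A censoring unbiased transformation (CUT) replaces each censored record by a number that ordinary HTE learners can use \citep{rubin}. \citet{xu} develop this approach for survival probabilities, restricted means, cumulative incidence, and the separable direct and indirect effects of \citet{stensrud}. Their Theorem~1 gives conditions under which each CUT is unbiased. For separable effects, it requires both cause-specific hazards to be correct. Their Theorem~3 is an oracle inequality for an ensemble R-learner. Its remainder contains the propensity score error and a cross-integral of the errors in the survival and censoring curves. This paper improves both results.

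Related guarantees for censored outcomes appear in \citet{diaz}, \citet{cui}, \citet{sandqvist}, \citet{wang}, \citet{frauen} and \citet{garriga}. The best remainders in this literature are products, or integral products, of an event model error with a censoring or propensity error. Without censoring, \citet{lan} obtain a product remainder with leading constant one. For marginal separable effects, \citet{martinussen} show that two of three models suffice: the hazard of interest, the competing hazard, and the treatment and censoring mechanism. Write $\eps_1,\eps_2,\eps_0,\eps_\pi$ for the errors in the two event hazards, the censoring hazard and the propensity score. On the hazard scale, the benchmark corresponding to these results is
\begin{equation}\label{eq:prod}
\cR_{\mathrm{prod}}=(\eps_1+\eps_2)(\eps_0+\eps_\pi)+\eps_1\eps_2\,I(\text{the effect is separable}).
\end{equation}
For many functionals, product rates are optimal when nothing but the errors of the nuisance fits is known \citep{balakrishnan,jin}.

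A treatment effect, however, is a difference between two arms, and \eqref{eq:prod} ignores any cancellation between them. Suppose that for each hazard we have a library of candidates for its treated-minus-control contrast, and let $\alpha_j$ be the error of the best candidate. The library can be as small as zero together with the fitted contrast, or it can be a grid over a model. Let $s$ bound the hazard contrasts through which the effect acts. For a total effect we attain the remainder
\[
(\eps_1+\eps_2)(\eps_\pi+\alpha_0)+\eps_0(\alpha_1+\alpha_2)+s\,\eps_0(\eps_1+\eps_2),
\]
and for a separable direct effect we attain
\[
\eps_1(\eps_\pi+\alpha_0+\alpha_2)+\alpha_1(\eps_0+\eps_2)+s\,(\eps_1+\eps_2)(\eps_0+\eps_\pi).
\]
Exchanging the indices $1$ and $2$ gives the indirect effect. The event--censoring product now carries the factor $s$, and $\eps_1\eps_2$ does not appear. The learner uses none of these eight numbers. We also prove a matching lower bound that applies to all estimators.

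Several ingredients have precedents. \citet{dirienzo} show that misspecified Cox scores stay centered under the null when censoring is independent of treatment given covariates, and the factor $s$ is a quantitative relative of that fact. In continuous time, one weighted representation of \citet{stensrud} involves the event hazards only through a contrast, although it inherits the error in that contrast at first order. Our selection scores adapt those of \citet{hou} and \citet{rava} for constant hazard differences; see also \citet{dukes}. We compare candidates by pairwise tests, following \citet{birge}. The lower bound hides perturbations in many covariate cells, as in \citet{robins}. The contributions are the cross-arm bias bound, an adaptive learner that exploits it, and the resulting minimax remainder.

Section~2 sets out the notation and estimands. Section~3 studies the transformation and describes the learner. Section~4 states the oracle inequality and the lower bound. Section~5 gives examples, and Section~6 discusses limitations. All proofs are in the supplementary material at the end.

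\section{Notation and Estimands}

\subsection{Notation}

We rescale time so that follow-up ends at $1$. Integrals without limits are over $u\in[0,1]$. We observe independent copies of $O=(X,A,\widetilde T,\widetilde J)$, where $X$ holds the covariates, $A\in\{0,1\}$ is the treatment and $\widetilde T$ is the exit time. The exit type $\widetilde J$ is $1$ for the event of interest, $2$ for any competing event and $0$ for censoring. A subject still at risk at the end of follow-up is recorded as such.

Let $N_j(u)=I(\widetilde T\le u,\widetilde J=j)$, $R(u)=I(\widetilde T\ge u)$ and $\pi_a(X)=P(A=a\mid X)$. Let $\lambda_{ja}(u,X)$ be the hazard of exit type $j\in\{0,1,2\}$ in arm $a$, and put $y_a(u)=\exp(-\int_0^u\sum_{j=0}^2\lambda_{ja})$. We usually suppress the argument $X$. Then
\begin{equation}\label{eq:moments}
E\{R(u)\mid A=a,X\}=y_a(u),\qquad E\{\mathrm{d}N_j(u)\mid A=a,X\}=y_a(u)\lambda_{ja}(u)\dd u .
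\end{equation}
We call $d_j=\lambda_{j1}-\lambda_{j0}$ the \emph{hazard contrast} of type $j$. Without competing risks, all true and fitted hazards of type $2$ are zero.

\subsection{Estimands of interest}

For an uncensored failure time $T$ with cause $J$, consider the outcome $\varphi_J(T)I(T\le1)$, where $(\varphi_1(u),\varphi_2(u))$ is one of
\begin{equation}\label{eq:phi}
(-1,-1),\qquad (u-1,\,u-1),\qquad (1,0),\qquad (1-u,\,0).
\end{equation}
Up to an additive constant, its mean is respectively the survival probability, the restricted mean survival time, the cumulative incidence, or the restricted mean time lost. For a pair of event hazards $\ell=(\ell_1,\ell_2)$, this mean is
\[
\Theta(\ell)=\int S_\ell\,(\varphi_1\ell_1+\varphi_2\ell_2),\qquad S_\ell(u)=\exp\Big\{-\int_0^u(\ell_1+\ell_2)\Big\}.
\]
A regime $b=(b_1,b_2)\in\{0,1\}^2$ assigns a treatment level to each cause. Write $\lambda^b=(\lambda_{1b_1},\lambda_{2b_2})$. For distinct regimes with $b\ge\tb$ coordinatewise, the target is
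\[
\psi_0(X)=\Theta(\lambda^b)-\Theta(\lambda^{\tb}).
\]
Let $B=\{j:b_j\ne\tb_j\}$ and $B'=\{0,1,2\}\setminus B$, so that $B'$ always contains censoring. The effect is total if $B=\{1,2\}$, separable direct if $B=\{1\}$, and separable indirect if $B=\{2\}$. A set in a subscript denotes a sum, as in $\eps_B=\sum_{j\in B}\eps_j$.

\subsection{Identification}

Under positivity, consistency, ignorability, conditionally independent censoring and, for separable effects, the dismissible component conditions, $\psi_0$ is the corresponding counterfactual HTE \citep[Section~2.3]{xu}. Every estimand of that paper has this form. Our results concern the observed-data functional $\psi_0$ and use the following condition.

\begin{assumption}\label{as:bounded}
(Boundedness) For a known $L\ge4$, $0\le\lambda_{ja}\le L$ and $\pi_a\ge1/L$. Initial hazard fits, candidate contrasts and candidate HTE learners are bounded by $L$ in absolute value. Fitted treatment probabilities sum to one and are at least $1/L$.
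\end{assumption}

The letter $C$ denotes constants that depend only on $L$.

\section{Contrast unbiased orthogonal learning}

\subsection{Transformations that are unbiased for the contrast}

Let $\ell_{ja}(u,X)$ be working hazards with $|\ell_{ja}|\le2L$. They need not be nonnegative. Define $\ell^b$ and $y_a^\ell$ from them as above, and let
\[
h_j^b(u)=S_{\ell^b}(u)\varphi_j(u)-\int_u^1S_{\ell^b}\,(\varphi_1\ell_{1b_1}+\varphi_2\ell_{2b_2}),\qquad j=1,2 .
\]
Put $\mu_1=\Theta(\ell^b)$, $\mu_0=\Theta(\ell^{\tb})$ and $g_{ja}=I(b_j=a)h_j^b-I(\tb_j=a)h_j^{\tb}$. The transformation is
\begin{equation}\label{eq:cut}
Y=\mu_A+(2A-1)\sum_{j=1}^2\int\frac{g_{jA}(u)}{y^\ell_A(u)}\{\mathrm{d}N_j(u)-R(u)\ell_{jA}(u)\dd u\}.
\end{equation}
It does not involve the propensity score. An HTE learner applied to $Y$ weights the residuals of the two arms by some $w_0(X),w_1(X)\in[0,L]$, so we study
\[
\beta_w(X)=\mu_1-\mu_0+w_1E(Y-\mu_1\mid A=1,X)-w_0E(Y-\mu_0\mid A=0,X)-\psi_0(X).
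\]
At each covariate value, define the level error and the contrast error of hazard $j$ by
\[
m_j=\max_a\int|\lambda_{ja}-\ell_{ja}|,\qquad e_j=\int|d_j-(\ell_{j1}-\ell_{j0})|\le 2m_j .
\]
Also let $s(X)=\max_{j\in B}\sup_u|d_j(u,X)|$ and $\omega=|w_0-1|+|w_1-1|$.

\begin{theorem}\label{thm:cut}
(Cross-arm cancellation) Under Assumption~\ref{as:bounded}, at almost every covariate value,
\begin{equation}\label{eq:bias}
|\beta_w|\le C\big\{m_B(\omega+e_{B'})+m_{B'}\,e_B+s(X)(m_1+m_2)(m_0+\omega)\big\}.
\end{equation}
In particular, $E(Y\mid A=1,X)-E(Y\mid A=0,X)=\psi_0(X)$ wherever one of the following holds:
\begin{enumerate}
\item[(a)] both event hazards are correct;
\item[(b)] the censoring hazard is correct and, if the effect is separable, so is one event hazard;
\item[(c)] the censoring hazard and the two event hazard contrasts are correct;
\item[(d)] $s(X)=0$ and the three hazard contrasts are correct.
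\end{enumerate}
Under (a), the two conditional means equal $\Theta(\lambda^b)$ and $\Theta(\lambda^{\tb})$ separately.
\end{theorem}

\begin{remark}
(Relation to earlier transformations) For total effects, \eqref{eq:cut} is the augmented inverse probability of censoring weighted CUT. For separable effects it is a rearrangement of the efficient influence function studied by \citet{martinussen}, on which the separable CUTs of \citet{xu} are also based. We claim no novelty for the formula. For separable effects, (a) is the condition of \citet{xu}, and (b) is the conditional version of the robustness found by \citet{martinussen}. The new statements are \eqref{eq:bias}, (c) and (d). Both event hazards may be wrong under (c), and all three hazards may be wrong under (d).
\end{remark}

\begin{remark}
(Why only the contrast is unbiased) If $b_1\ne b_2$, then $\Theta(\lambda^b)$ depends on the laws of both arms. The mean of a fixed transformation in one arm depends on the law of that arm alone. Arm-by-arm unbiasedness therefore cannot survive arbitrary errors in the hazard taken from the other arm.
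\end{remark}

\subsection{Selecting from a library by pairwise tests}\label{sec:select}

To use \eqref{eq:bias}, we must make $e_j$ small even when $m_j$ is not. Since the errors multiply one another, control in $L_2$ is not enough. The following rule controls a higher norm, up to a part that is small in $L_2$.

For a function $f(u,x)$, write $\bar Pf=E\int f(u,X)\dd u$ and $\|f\|_p=(\bar P|f|^p)^{1/p}$. For a sample of size $n$ with empirical mean $P_n$, write $\bar P_nf=P_n\int f(u,X)\dd u$. The rule takes a finite library $\cF$, an exponent $p>2$ and a tolerance $\varrho>0$. It also takes a signed measure $U(\mathrm du)$ and a function $V(u)$, both computed from one observation.

For $f,f'\in\cF$, let $z=|f-f'|$ and $\xi_t=z\min(1,z/t)^{p-2}$. If $\bar P_nz^2\le\varrho^2$, put $D(f,f')=T(f,f')=0$. Otherwise let $t>0$ solve $\bar P_n\xi_t^2=\varrho^2$, which is possible by continuity, and put
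\begin{align*}
D(f,f')&=\big[\bar P_n\{z^2\min(z,t)^{p-2}\}\big]^{1/p},\\
T(f,f')&=P_n\int\sgn(f-f')\,\xi_t\,\big\{U(\mathrm du)-\tfrac12(f+f')V(u)\dd u\big\}.
\end{align*}
We say that $f$ beats $f'$ if $T(f,f')>0$, and we break ties between distinct members by a fixed order. The rule returns an $f\in\cF$ that minimizes $\max\{D(f,f'):f'\text{ beats }f\}$, where an empty maximum is zero.

\subsection{Plugging the transformation into HTE learners}

Fix $\delta\in(0,1)$ and a library size $M$, and let $r^2=\log(40M^3/\delta)/n$. The constants $C_1$ and $C_2$ below depend only on $L$ and are chosen in the proof of Theorem~\ref{thm:oracle}.

\begin{step}
Initial fits and sample-splitting. From separate data, obtain treatment probabilities $\widehat\pi_a$, control-arm hazards $\widehat\lambda_j$, and libraries $\cD_j$ of at most $M$ candidates for $d_j$, $j=0,1,2$. Split the remaining $3n$ observations into three folds of size $n$.
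\end{step}

\begin{step}\label{step:ratio}
Risk set balancing. On the first fold, apply the rule of Section~\ref{sec:select} with $p=8$, $\varrho=C_1r$,
\[
\cF=\Big\{\exp\int_0^u(f_0+f_1+f_2):f_j\in\cD_j\Big\},\qquad U(\mathrm du)=\frac{(1-A)R(u)}{\widehat\pi_0}\dd u,\qquad V=\frac{AR}{\widehat\pi_1}.
\]
Call the result $\widehat f$. It estimates the at-risk ratio $y_0/y_1$.
\end{step}

\begin{step}\label{step:contrast}
Contrast selection. On the second fold, for each $j=0,1,2$, apply the rule with $\cF=\cD_j$, $p=4$, $\varrho=C_2r$,
\[
U(\mathrm du)=\Big\{\frac{A\widehat f}{\widehat\pi_1}-\frac{1-A}{\widehat\pi_0}\Big\}\{\mathrm{d}N_j(u)-R(u)\widehat\lambda_j\dd u\},\qquad V=\frac{A\widehat fR}{\widehat\pi_1}.
\]
Call the result $\widehat d_j$.
\end{step}

\begin{step}
CUT construction. Compute $Y$ from \eqref{eq:cut} with $\ell_{ja}=\widehat\lambda_j+a\widehat d_j$.
\end{step}

\begin{step}\label{step:stack}
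Ensemble learning. Let $\mathcal H$ be the convex hull of $v$ candidate HTE learners, trained in any way that does not use the third fold. On the third fold, let $\widehat\psi$ minimize $P_n\{Y^*-\kappa f(X)\}^2$ over $f\in\mathcal H$. For the augmented inverse probability of treatment weighted (AIPTW) learner \citep{kennedy},
\[
\kappa=1,\qquad Y^*=\mu_1-\mu_0+\Big(\frac{A}{\widehat\pi_1}-\frac{1-A}{\widehat\pi_0}\Big)(Y-\mu_A).
\]
For the R-learner \citep{nie}, $\kappa=A-\widehat\pi_1$ and $Y^*=Y-\widehat\pi_1\mu_1-\widehat\pi_0\mu_0$.
\end{step}

\section{Oracle properties and optimality}

\subsection{Definitions}

We condition on the initial fits and libraries, and describe their accuracy as follows.

\begin{assumption}\label{as:radii}
(Error levels) We have $\|\widehat\pi_1-\pi_1\|_8\le\eps_\pi$, $s(X)\le s$ almost surely, and, for $j=0,1,2$,
\[
\|\widehat\lambda_j-\lambda_{j0}\|_8\le\eps_j,\qquad \min_{f\in\cD_j}\|f-d_j\|_8\le\alpha_j\le\eps_j .
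\]
\end{assumption}

This assumption only names the errors, since it always holds for large enough values. If both arms have hazard fits with the same error bound and $\cD_j$ contains their difference, then $\alpha_j\le\eps_j$ costs at most a factor of two. Let $\eps_\infty\le2L$ be the largest supremum norm among $\widehat\pi_1-\pi_1$, the $\widehat\lambda_j-\lambda_{j0}$, and the $f-d_j$ with $f\in\cD_j$. Our remainder is
\begin{equation}\label{eq:R}
\cR=\eps_B(\eps_\pi+\alpha_{B'})+\eps_{B'}\,\alpha_B+s\,(\eps_1+\eps_2)(\eps_0+\eps_\pi).
\end{equation}
We can always take $s\le L$, and then $\cR\le C\cR_{\mathrm{prod}}$.

Let $\Omega(X)=E(\kappa^2\mid X)$ and $\|f\|_\Omega^2=E\{\Omega(X)f(X)^2\}$. The regret against the best ensemble of the fitted candidates is
\[
\Reg_\Omega(\widehat\psi)=\|\widehat\psi-\psi_0\|_\Omega^2-\min_{f\in\mathcal H}\|f-\psi_0\|_\Omega^2 .
\]
For the AIPTW learner $\Omega=1$, and we write $\Reg$. For the R-learner, $\Omega=\pi_0\pi_1+(\widehat\pi_1-\pi_1)^2$ lies in $[L^{-2},1]$. Finally, define the convex aggregation rate by $\nu_n(v)=v/n$ if $v\le\sqrt n$, and $\nu_n(v)=\{\log(ev/\sqrt n)/n\}^{1/2}$ otherwise.

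\subsection{Results}

We first analyze the selection rule. Write $f\in\cS_p(\alpha,r)$ if $|f|\le F_1+F_2$ for some nonnegative functions with $\|F_1\|_p\le\alpha$ and $\|F_2\|_2\le r$.

\begin{lemma}\label{lem:select}
(Selection in $L_p$) Let $K\ge1$. Suppose that $0\le V\le K$, that $W(u,X)=E\{V(u)\mid X\}\ge1/K$, and that $U$ has total variation at most $K$. Suppose that, for all bounded $g(u,X)$,
\[
E\Big(\int g\dd U\,\Big|\,X\Big)=\int gWf^*,\qquad E\Big\{\Big(\int g\dd U\Big)^2\,\Big|\,X\Big\}\le K\int g^2,
\]
where $f^*$ and all members of $\cF$ are bounded by $K$. There is a constant $C_K$ with the following property. If $r>0$, $\varrho=C_Kr$, and some $f^\circ\in\cF$ has $f^\circ-f^*\in\cS_p(\alpha,r)$, then with probability at least $1-5|\cF|e^{-nr^2}$ the selected function $f$ satisfies $f-f^\circ\in\cS_p(16K^2\alpha,2\varrho)$.
\end{lemma}

\begin{theorem}\label{thm:oracle}
(Oracle inequality) Under Assumptions~\ref{as:bounded} and~\ref{as:radii}, for every estimand in Section~2.2 and for either learner in Step~\ref{step:stack}, with probability at least $1-\delta$,
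\begin{equation}\label{eq:oracle}
\Reg_\Omega(\widehat\psi)\le C\Big\{\nu_n(v)+\frac{\log(2/\delta)+\eps_\infty^2\log M}{n}+\cR^2\Big\}.
\end{equation}
If Assumption~\ref{as:radii} holds only with $L_4$ norms in place of $L_8$ norms, the same estimator satisfies \eqref{eq:oracle} with $\cR_{\mathrm{prod}}$ in place of $\cR$.
\end{theorem}

The second statement shows that selecting the contrasts keeps the usual product guarantee, at a cost of order at most $\log M/n$. We next show that $\cR$ cannot be improved. An estimator is now any measurable function of the $3n$ observations and of the \emph{inputs}, by which we mean the initial fits, the libraries and the candidate learners. It may use the error levels and need not take values in $\mathcal H$.

\begin{theorem}\label{thm:lower}
(Minimax lower bound) There is an absolute constant $c>0$ with the following property. Fix an estimand in Section~2.2, integers $n,k\ge1$, and numbers $\eps_\pi,\eps_j,\alpha_j,s\in[0,1]$ with $\alpha_j\le\eps_j$ for all $j$ and $\alpha_j\le s$ for $j\in B$. For every estimator $\widehat\psi$ there are inputs with $v=2k$ and $M=2^k$, and a law with $X$ uniform on $[0,1]$, such that Assumptions~\ref{as:bounded} and~\ref{as:radii} hold and, with probability at least $c$,
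\[
\Reg(\widehat\psi)\ge c\Big\{\min\Big(\frac kn,\frac{s^2}{k}\Big)+\min(\cR,s)^2\Big\}.
\]
One can also require $\psi_0\in\mathcal H$, provided that for a separable effect the single product $s\eps_j\eps_\pi$ with $j\in\{1,2\}\setminus B$ is deleted from $\cR$.
\end{theorem}

The condition $\alpha_j\le s$ can always be met by adding zero to $\cD_j$. Since $|\psi_0|\le Cs$, the zero estimator has regret at most $Cs^2$. Hence, for $k\le s\sqrt n$ and any fixed $\delta<c$, the smallest regret that can be guaranteed with probability $1-\delta$ is of exact order
\[
k/n+\min(\cR,s)^2 .
\]
By the last statement of Theorem~\ref{thm:lower}, a leading constant larger than one cannot remove any term of $\cR$, with the possible exception of the one deleted product.

\begin{remark}
(The robustness conditions are exhaustive) Take $s=1$ and $\eps_\pi=0$, and let every other error level be $0$ or $1$. For fixed $k$, the regret can tend to zero uniformly if and only if $\cR=0$. Solving this equation gives exactly conditions (a)--(c) of Theorem~\ref{thm:cut}, where a contrast counts as correct if it belongs to its library.
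\end{remark}

\section{Examples}

Consider a randomized trial, so that $\eps_\pi=0$, and fix $v$ and $\delta$. Table~\ref{tab} compares $n^{-1}+\cR_{\mathrm{prod}}^2$ with \eqref{eq:oracle} in three settings.

\textit{Setting 1} (No usable event model) The effect is separable and the censoring hazards are known. The control-arm event hazards are arbitrary bounded measurable functions. The event contrasts belong to a family that is Lipschitz, in supremum norm, in a bounded finite-dimensional parameter. Take $\widehat\lambda_1=\widehat\lambda_2=0$ and let $\cD_1,\cD_2$ be $n^{-1}$-nets. Then $\cR=O(n^{-1})$ and $\log M=O(\log n)$.

\textit{Setting 2} (Nonparametric contrasts) The effect is separable, the censoring hazards are known, and $X\in[0,1]^q$. The event hazards of both arms are fitted with uniform error $n^{-1/8}$. The event contrasts lie in a H\"older ball of order $3(q+1)/2$. Take $n^{-3/8}$-nets, for which $\log M=O(n^{1/4})$, and discard members farther than $3n^{-1/8}$ from the fitted contrasts. Then $\cR=O(n^{-1/2})$ and $\eps_\infty=O(n^{-1/8})$.

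\textit{Setting 3} (Small effects, unknown censoring) The effect is total or separable. Censoring depends on covariates but not on treatment, and $\cD_0=\{0\}$. All three hazards are fitted with error $n^{-1/8}$. The event contrasts are as in Setting~1, with $s=n^{-1/4}$. Then $\cR=O(n^{-1/2})$, whereas $\cR_{\mathrm{prod}}$ is as large as the effect.

\begin{table}[h]
\centering
\caption{Orders of the regret bounds}\label{tab}
\begin{tabular}{lccc}
\hline
 & Setting 1 & Setting 2 & Setting 3\\
\hline
Product remainder & $1$ & $n^{-1/2}$ & $n^{-1/2}$\\
Theorem~\ref{thm:oracle} & $n^{-1}\log n$ & $n^{-1}$ & $n^{-1}\log n$\\
\hline
\end{tabular}
\end{table}

A finer analysis of the usual learner would not suffice for these gains. Suppose that all true hazards equal $1/4$ and the control-arm fits are exact. Suppose also that the treated-arm fits of types $1$ and $0$ are too large by constants $\eps_1$ and $\eps_0$. For the survival probability, identity \eqref{eq:exact} below shows that the usual CUT has bias of exact order $\eps_1\eps_0$ at every covariate value. If each library consists of zero and the fitted contrast, then $\cR=0$.

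\section{Discussion}

We have determined the optimal nuisance remainder for ensemble learning of total and separable HTEs in terms of hazard errors, contrast errors and effect size. Separable effects of any size can gain from simple contrasts. Total effects gain only when they are small, and Theorem~\ref{thm:lower} shows that this restriction is necessary.

The analysis has limitations. It assumes bounded hazards and measures errors on the hazard scale, so step-function fits must first be smoothed. A cross-integral remainder can be smaller than its hazard-scale bound for particular fits, and our comparison concerns guarantees at given error levels. Our oracle is the best ensemble of the candidates actually fitted; we make no claim about candidates retrained with the true nuisance functions. The tolerances in the selection rule are conservative, and we have not studied their numerical performance. Finally, the cancellation relies on contrasts that depend only on time and baseline covariates, and we do not treat time-varying covariates.

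\newpage
\appendix
\begin{center}
{\Large\bf Supplementary material}
\end{center}

\section{Proof of Theorem~\ref{thm:cut}}

Fix the covariate value. Let $\Delta_{ja}=\lambda_{ja}-\ell_{ja}$ and $\rho_{ja}(u)=\exp(-\int_0^u\Delta_{ja})$. Uniformly in $u$,
\begin{equation}\label{eq:rho}
\rho_{ja}\le C,\qquad|\rho_{ja}-1|\le Cm_j,\qquad|\rho_{j1}-\rho_{j0}|\le Ce_j .
\end{equation}
Differentiate $\rho_{1b_1}(u)\rho_{2b_2}(u)\int_u^1S_{\ell^b}(\varphi_1\ell_{1b_1}+\varphi_2\ell_{2b_2})$ and integrate the derivative over $[0,1]$. Since $\rho_{1b_1}\rho_{2b_2}S_{\ell^b}=S_{\lambda^b}$, this gives the Duhamel identity
\begin{equation}\label{eq:duhamel}
\Theta(\lambda^b)-\Theta(\ell^b)=\sum_{j=1}^2\int h_j^b\,\rho_{1b_1}\rho_{2b_2}\,\Delta_{jb_j},
\end{equation}
which holds for any two bounded pairs of hazards. By \eqref{eq:moments},
\begin{equation}\label{eq:resid}
(2a-1)E(Y-\mu_a\mid A=a,X)=\sum_{j=1}^2\int g_{ja}\,\rho_{0a}\rho_{1a}\rho_{2a}\,\Delta_{ja}.
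\end{equation}
Combining \eqref{eq:duhamel} and \eqref{eq:resid},
\begin{equation}\label{eq:exact}
\beta_w=\sum_{j=1}^2\int(h_j^b-h_j^{\tb})Z_{jb_j}+\sum_{j\in B}\int h_j^{\tb}(Z_{j1}-Z_{j0})+\Xi(b)-\Xi(\tb),
\end{equation}
where
\[
Z_{ja}=\Delta_{ja}\rho_{1a}\rho_{2a}(w_a\rho_{0a}-1),\qquad
\Xi(b)=\sum_{j=1}^2\int h_j^b\,\Delta_{jb_j}(\rho_{1b_j}\rho_{2b_j}-\rho_{1b_1}\rho_{2b_2}).
\]

We bound the three parts in turn. The pairs $\ell^b$ and $\ell^{\tb}$ differ only in the causes in $B$, so $\sup_u|h_j^b-h_j^{\tb}|\le C\{s(X)+e_B\}$. By \eqref{eq:rho}, $\int|Z_{ja}|\le Cm_j(m_0+\omega)$. As $m_j\le C$, the first sum in \eqref{eq:exact} is bounded in absolute value by
\[
Cs(X)(m_1+m_2)(m_0+\omega)+Ce_B(m_0+\omega).
\]
For $j\in B$, changing the factors of $Z_{j0}$ to those of $Z_{j1}$ one at a time gives
\begin{align*}
\int|Z_{j1}-Z_{j0}|&\le C\{e_j(m_0+\omega)+m_j(e_1+e_2)(m_0+\omega)+m_j(\omega+e_0)\}\\
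&\le C\{e_B(m_0+\omega)+m_B(\omega+e_{B'})\}.
\end{align*}
The second line uses $e_1+e_2\le e_B+e_{B'}$ and the boundedness of $m_j$ and $m_0+\omega$. Moreover, $e_B(m_0+\omega)\le m_{B'}e_B+2m_B\omega$.

Finally, $\Xi(b)=0$ if $b_1=b_2$, so the last part vanishes for total effects. For separable effects, \eqref{eq:rho} gives
\[
|\Xi(b)|+|\Xi(\tb)|\le C(m_1e_2+m_2e_1)\le C(m_Be_{B'}+m_{B'}e_B).
\]
This proves \eqref{eq:bias}. With $w_0=w_1=1$, its right side vanishes under each of (a)--(d), because $m_j=0$ implies $e_j=0$. The last claim follows from \eqref{eq:resid}. \qed

\section{Proof of Lemma~\ref{lem:select}}

We use two Chernoff bounds for an average of $n$ independent, identically distributed variables in $[0,1]$. If their mean is at most $m$, the average exceeds $3m$ with probability at most $e^{-nm}$. If their mean is $m$, the average is below $m/2$ with probability at most $e^{-nm/8}$.

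\paragraph{The error of $f^\circ$ on the sample.}
Write $|f^\circ-f^*|\le F_1+F_2$ as in the definition of $\cS_p(\alpha,r)$. By truncation we may assume $F_1,F_2\le2K$. Let $\theta=\alpha r^{-2/p}$. Markov's inequality gives $\bar P(F_1>\theta)\le r^2$. Moving $F_1I(F_1>\theta)$ into $F_2$, we obtain $F_1\le\theta$, $F_2\le4K$ and $\|F_2\|_2\le4Kr$.

Apply the first Chernoff bound to $\int(F_1/\theta)^p$ and $\int\{F_2/(4K)\}^2$, whose means are at most $r^2$. If $\alpha=0$, then $F_1=0$ and only the second is needed. With probability at least $1-2e^{-nr^2}$,
\begin{equation}\label{eq:emp}
(\bar P_nF_1^p)^{1/p}\le2\alpha,\qquad(\bar P_nF_2^2)^{1/2}\le7Kr .
\end{equation}

\paragraph{No distant candidate beats $f^\circ$.}
Fix $f\in\cF$ and condition on the covariates. Suppose $D(f,f^\circ)>0$. Then $z=|f-f^\circ|$, $t$ and $\xi=\xi_t$ are fixed, and the conditional mean of $T(f,f^\circ)$ is
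\[
\bar P_n\big[\xi W\{\sgn(f-f^\circ)(f^*-f^\circ)-z/2\}\big]\le K\bar P_n\{\xi(F_1+F_2)\}-\frac{\bar P_n(\xi z)}{2K}.
\]
The summands of $T$ are bounded by $4K^3$. Their average conditional variance is at most $4K^4\bar P_n\xi^2=4K^4\varrho^2$. By Bernstein's inequality, $T$ exceeds its conditional mean by more than $\varrho^2/(8K)$ with probability at most $e^{-nr^2}$, once $C_K$ is large enough.

Take also $C_K\ge56K^3$. Then \eqref{eq:emp} and the Cauchy--Schwarz inequality give $K\bar P_n(\xi F_2)\le\varrho^2/(8K)$. Note that $\bar P_n(\xi z)\ge\varrho^2$. If $f$ beats $f^\circ$, then $T(f,f^\circ)\ge0$. Outside the exceptional events, H\"older's inequality with $p'=p/(p-1)$ therefore gives
\[
\bar P_n(\xi z)\le4K^2\bar P_n(\xi F_1)\le8K^2\alpha\,(\bar P_n\xi^{p'})^{1/p'} .
\]
Pointwise, $\xi^{p'}\le t^{p'-2}\xi z$. This is an equality where $z<t$, and it follows from $p'<2$ where $z\ge t$. Since $(p'-2)/p'=-(p-2)/p$, we conclude that
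\[
D(f,f^\circ)=\{t^{p-2}\bar P_n(\xi z)\}^{1/p}\le8K^2\alpha .
\]
By a union bound, the selection criterion is at most $8K^2\alpha$ at $f^\circ$, and hence also at the selected function. Unless they coincide, one of these two functions beats the other. So the selected $f$ has $D(f,f^\circ)\le8K^2\alpha$.

\paragraph{From the sample to the population.}
Fix $f\in\cF$ and let $z=|f-f^\circ|$. If $\|z\|_2\le2\varrho$, then $z\in\cS_p(0,2\varrho)$. Otherwise choose a nonrandom $t_0$ with $\|\xi_{t_0}\|_2=2\varrho$. By the second Chernoff bound, with probability at least $1-2e^{-n\varrho^2/(8K^2)}\ge1-2e^{-nr^2}$,
\[
\bar P_n\xi_{t_0}^2\ge2\varrho^2,\qquad\bar P_n(\xi_{t_0}z)\ge\tfrac12\bar P(\xi_{t_0}z).
\]
Because $\xi_t$ is nonincreasing in $t$, the first inequality shows that $\bar P_nz^2>\varrho^2$ and that the threshold used by the rule is at least $t_0$. The second then gives
\[
D(f,f^\circ)^p\ge t_0^{p-2}\bar P_n(\xi_{t_0}z)\ge\tfrac12\|zI(z<t_0)\|_p^p .
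\]
Also $\|zI(z\ge t_0)\|_2\le\|\xi_{t_0}\|_2=2\varrho$. Thus $z\in\cS_p(2D(f,f^\circ),2\varrho)$. A union bound over $\cF$ completes the proof, with total failure probability at most $(2+3|\cF|)e^{-nr^2}$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}

We may assume that all numbers in Assumption~\ref{as:radii} are at most $2L$. Let $d_j^\circ\in\cD_j$ be a best approximation of $d_j$, and put $\zeta=\eps_\pi+\alpha_B+\alpha_{B'}$. In Steps~\ref{step:ratio} and~\ref{step:contrast}, the boundedness and second moment conditions of Lemma~\ref{lem:select} hold with $K$ depending only on $L$. This follows from Assumption~\ref{as:bounded} and the bound $E\{(\int g\dd N_j)^2\mid A,X\}\le L\int g^2$.

\paragraph{The at-risk ratio.}
In Step~\ref{step:ratio}, \eqref{eq:moments} gives
\[
W=\frac{\pi_1y_1}{\widehat\pi_1},\qquad f^*=\frac{\pi_0\widehat\pi_1}{\widehat\pi_0\pi_1}\,\frac{y_0}{y_1},\qquad \frac{y_0}{y_1}=\exp\int_0^u(d_0+d_1+d_2).
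\]
By Jensen's inequality, the library member built from $d_0^\circ,d_1^\circ,d_2^\circ$ is within $C\zeta$ of $f^*$ in $L_8$. Take $C_1=C_K$. Lemma~\ref{lem:select} shows that $\widehat f-f^*\in\cS_8(C\zeta,Cr)$ with probability at least $1-5M^3e^{-nr^2}$.

\paragraph{The contrasts.}
Condition on the first fold. In Step~\ref{step:contrast}, $W=\pi_1\widehat fy_1/\widehat\pi_1$ and
\[
E\{U(\mathrm du)\mid X\}=\Big\{W(\lambda_{j1}-\widehat\lambda_j)-\frac{\pi_0y_0}{\widehat\pi_0}(\lambda_{j0}-\widehat\lambda_j)\Big\}\dd u=Wf_j^*\dd u,
\]
where
\begin{equation}\label{eq:fj}
f_j^*=d_j+(\lambda_{j0}-\widehat\lambda_j)(\widehat f-f^*)/\widehat f .
\end{equation}
By H\"older's inequality, $d_j^\circ-f_j^*\in\cS_4(\alpha_j+C\eps_j\zeta,C'r)$ for some $C'\ge1$ depending only on $L$. Take $C_2=C_KC'$ and apply Lemma~\ref{lem:select} with $C'r$ in place of $r$. With overall probability at least $1-20M^3e^{-nr^2}=1-\delta/2$,
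\[
\widehat d_j-d_j\in\cS_4\big(C(\alpha_j+\eps_j\zeta),Cr\big),\qquad j=0,1,2 .
\]
Integration over time preserves these classes. We have $e_j=\int|\widehat d_j-d_j|$, $m_j\le\int|\widehat\lambda_j-\lambda_{j0}|+e_j$ and $\alpha_j\le\eps_j$. Therefore
\begin{equation}\label{eq:em}
e_j\in\cS_4\big(C(\alpha_j+\eps_j\zeta),Cr\big),\qquad m_j\in\cS_4(C\eps_j,Cr),\qquad e_j,m_j\le2\eps_\infty .
\end{equation}

\paragraph{The bias of the loss.}
For either learner, $E(\kappa Y^*\mid X)/\Omega=\psi_0+\beta_w$. For the AIPTW learner this holds with $w_a=\pi_a/\widehat\pi_a$. For the R-learner, $Y^*=\kappa(\mu_1-\mu_0)+Y-\mu_A$ and $\Omega=\pi_1\widehat\pi_0^2+\pi_0\widehat\pi_1^2$, so it holds with $w_a=\pi_a\widehat\pi_{1-a}/\Omega$. In both cases $w_a\in[0,L]$ and $\omega\le C|\widehat\pi_1-\pi_1|$.

Suppose that $F\in\cS_4(\alpha,r')$ and $F'\in\cS_4(\alpha',r')$ take values in $[0,\theta]$. Truncating their decompositions at $\theta$ gives $FF'\le F_1F_1'+\theta F_2'+\theta F_2$, and so $\|FF'\|_2\le\alpha\alpha'+2\theta r'$. Apply this to each product in \eqref{eq:bias}, using \eqref{eq:em}. We obtain
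\[
\|\beta_w\|_2\le C(\cR+\eps_B\eps_{B'}\zeta+\eps_\infty r).
\]
The middle term equals $\eps_{B'}\{\eps_B(\eps_\pi+\alpha_{B'})\}+\eps_B(\eps_{B'}\alpha_B)$, which is at most $C\cR$. Hence
\begin{equation}\label{eq:biasnorm}
\|\beta_w\|_\Omega\le\|\beta_w\|_2\le C(\cR+\eps_\infty r).
\end{equation}

\paragraph{Aggregation.}
We use the main theorem of \citet{lecue}. If a response and $v$ fixed predictors are bounded by $b_0$, then least squares over their convex hull, based on $n$ independent and identically distributed observations, has risk within $c_0b_0^2\max\{\nu_n(v),x/n\}$ of the best convex combination with probability at least $1-4e^{-x}$. Here $x>0$ is arbitrary and $c_0$ is absolute.

Condition on everything except the third fold. Apply this theorem to the response $Y^*$ and the candidates multiplied by $\kappa$, all of which are bounded by $C$. The risk of $\kappa f$ is a constant plus $\|f-\psi_w\|_\Omega^2$, where $\psi_w=\psi_0+\beta_w$. Let $\Pi$ be the projection onto $\mathcal H$ in this norm. With probability at least $1-\delta/2$,
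\[
\|\widehat\psi-\psi_w\|_\Omega^2\le\|\Pi\psi_w-\psi_w\|_\Omega^2+t,\qquad t=C\{\nu_n(v)+\log(2/\delta)/n\}.
\]
Convexity gives $\|\widehat\psi-\Pi\psi_w\|_\Omega^2\le t$ and $\|\Pi\psi_w-\Pi\psi_0\|_\Omega\le\|\beta_w\|_\Omega$. Consequently,
\begin{align*}
\Reg_\Omega(\widehat\psi)&=\|\widehat\psi-\psi_w\|_\Omega^2-\|\Pi\psi_0-\psi_w\|_\Omega^2+2\langle\widehat\psi-\Pi\psi_0,\beta_w\rangle_\Omega\\
&\le t+2(\sqrt t+\|\beta_w\|_\Omega)\|\beta_w\|_\Omega\le2t+3\|\beta_w\|_\Omega^2 .
\end{align*}
Together with \eqref{eq:biasnorm}, this proves \eqref{eq:oracle}.

For the $L_4$ statement, \eqref{eq:fj} gives $\|d_j^\circ-f_j^*\|_4\le C\eps_j$ whatever the outcome of Step~\ref{step:ratio}. Lemma~\ref{lem:select} then yields $e_j,m_j\in\cS_4(C\eps_j,Cr)$. The same argument gives \eqref{eq:biasnorm}, and hence \eqref{eq:oracle}, with $\cR_{\mathrm{prod}}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

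All constants in this proof are absolute. Since $\cR$ is a sum of a bounded number of products, it suffices to treat the sampling term and each nonzero product separately. For the products, the candidates are the constants $1$ and $-1$, repeated as needed.

\paragraph{A mixture reduction.}
Let $Q_+$ and $Q_-$ be laws of $(A,\widetilde T,\widetilde J)$, and let $\bar Q=(Q_++Q_-)/2$. Denote their effects by $\psi_+,\psi_-,\bar\psi\in[-1,1]$. Put $\psi_*=(\psi_++\psi_-)/2$ and suppose that $\Gamma=|\bar\psi-\psi_*|>0$. Split $[0,1]$ into $N$ equal cells and let $\sigma(x)$ be a sign that is constant on each cell. Under $P_\sigma$ the conditional law given $X=x$ is $Q_{\sigma(x)}$. Under $P_{\bar Q}$ it is $\bar Q$ for every $x$. We claim that, for large $N$, every estimator has regret at least $\Gamma^2/8$ with probability at least $1/4$ under one of these laws.

This is clear if $\|\widehat\psi-\bar\psi\|_2\ge\Gamma/2$ with probability at least $1/2$ under $P_{\bar Q}$. Otherwise, draw the signs independently and uniformly. When the $3n$ covariates fall in distinct cells, the data have the same conditional law as under $P_{\bar Q}$. Thus $g=\widehat\psi-\psi_*$ has $\|g\|_2\ge\Gamma/2$ with probability at least $1/2-9n^2/N$.

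Under $P_\sigma$ we have $\psi_0=\psi_*+\theta\sigma$ with $|\theta|\le1$. As $\psi_*\in\mathcal H$, the regret is at least $\|g\|_2^2-2|\langle g,\sigma\rangle|$; we may assume $\|g\|_2<\infty$. Given the data, the signs of the unvisited cells remain independent and uniform. Applying the Cauchy--Schwarz inequality on the visited cells, we get
\[
E\{\langle g,\sigma\rangle^2\mid\text{data}\}\le2(3n+1)\|g\|_2^2/N .
\]
As $N\to\infty$, Chebyshev's inequality shows that the regret is at least $\|g\|_2^2/2\ge\Gamma^2/8$ with probability at least $1/2-o(1)$. Some fixed $\sigma$ attains this probability, which proves the claim. If $\psi_+=\psi_-$, then $\psi_0\in\mathcal H$ under all the laws used.

\paragraph{Base laws.}
Fix $j_0\in B$. In the base law, $\pi_a=1/2$ and all hazards equal $1/4$, except that $\lambda_{j_01}=1/4+s'$. We will use $s'=0$ or $s'=c_1s$ for a small constant $c_1$. Let $h_j$ denote the common value of $h_j^b$ and $h_j^{\tb}$ at the base hazards with $s'=0$. For $s'>0$, let $\chi_j=(h_j^b-h_j^{\tb})/s'$ at the base hazards. As $s'\to0$, $\chi_j$ converges uniformly to the derivative $\dot h_j$ of $h_j^b$ in $s'$ at zero. By Fubini's theorem,
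\[
\int h_j=\int e^{-u/2}\Big\{\varphi_j-\frac u4(\varphi_1+\varphi_2)\Big\},\qquad
\int\dot h_j=-\int ue^{-u/2}\Big\{\varphi_j+\varphi_{j_0}-\frac u4(\varphi_1+\varphi_2)\Big\}.
\]
For each choice in \eqref{eq:phi}, each expression in braces is continuous and has no zero in $(0,1)$. Hence $h_1,h_2,\dot h_1,\dot h_2$ are nonzero analytic functions. For small $c_1$, there is therefore a closed interval in $(0,1)$ on which $h_1,h_2,\chi_1,\chi_2$ are bounded away from zero, uniformly in $s'\le c_1$. Fix a smooth function $\gamma$ supported in this interval with $\int\gamma=0$ and $\int\gamma^2=1$.

\paragraph{Perturbations.}
Choose an event type $j\in\{1,2\}$ and a second component $i$, which is either another exit type or the propensity score. To obtain $Q_\pm$ from the base law, multiply $\exp(-\int_0^u\lambda_{ja})$ by $1\pm pG_a(u)$, where $G_a(0)=0$. If $i$ is an exit type, also multiply $\exp(-\int_0^u\lambda_{ia})$ by $1\pm qH_a(u)$, where $H_a(0)=0$. If $i=\pi$, instead multiply $\pi_a$ by $1\pm qH_a$ with $H_a=2a-1$. A hazard perturbation is \emph{shared} if $G_0=G_1=G$, and \emph{treated} if $G_0=0$ and $G_1=G$; we use the same terms for $H$. Put $z=pq$.

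By \eqref{eq:duhamel}, multiplying the survival factor of cause $j$ by $1\pm pG$, with the other cause fixed, changes $\Theta(\lambda^b)$ by exactly
\begin{equation}\label{eq:affine}
\mp p\int h_j^b\,G',
\end{equation}
where $h_j^b$ is evaluated before the change.

Under $Q_\pm$, the probability of being in arm $a$ and at risk is $\frac12y_a(1\pm pG_a)(1\pm qH_a)$. The density of a type $j$ exit in arm $a$ is $\frac12y_a\{\lambda_{ja}(1\pm pG_a)\mp pG_a'\}(1\pm qH_a)$. Here $y_a$ and $\lambda_{ja}$ refer to the base law, and the other densities are analogous. Averaging over the sign shows that $\bar Q$ has $\pi_a=1/2$ and hazards
\begin{equation}\label{eq:mix}
\bar\lambda_{ja}=\lambda_{ja}-\frac{zG_a'H_a}{1+zG_aH_a},\qquad
\bar\lambda_{ia}=\lambda_{ia}-\frac{zG_aH_a'}{1+zG_aH_a}.
\end{equation}
The second formula applies when $i$ is an exit type. All other hazards are unchanged.

We use the following six constructions.
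\begin{center}
\small
\begin{tabular}{cllcll}
\hline
Case & Product & Indices & $s'$ & Component $j$ & Component $i$\\
\hline
1 & $\eps_j\eps_\pi$ & $j\in B$ & $0$ & shared, $G'=\gamma^2/h_j$ & propensity\\
2 & $\eps_j\alpha_i$ & $j\in B$, $i\in B'$ & $0$ & shared, $G'=\gamma/h_j$ & treated, $H=\gamma$\\
3 & $\alpha_j\eps_0$ & $j\in B$, $i=0$ & $0$ & treated, $G'=\gamma/h_j$ & shared, $H=\gamma$\\
4 & $\alpha_j\eps_i$ & $j\in B$, $i\in B'\setminus\{0\}$ & $0$ & treated, $G'=\gamma/h_j$ & shared, $H'=h_iG$\\
5 & $s\eps_j\eps_0$ & $j\in\{1,2\}$, $i=0$ & $c_1s$ & shared, $G'=\gamma/\chi_j$ & shared, $H=\gamma$\\
6 & $s\eps_j\eps_\pi$ & $j\in\{1,2\}\setminus B$ & $c_1s$ & shared, $G'=\gamma^2/\chi_j$ & propensity\\
\hline
\end{tabular}
\end{center}
The only remaining products in $\cR$ are $s\eps_j\eps_\pi$ with $j\in B$. These are at most $\min(\eps_j\eps_\pi,s)$, so Case~1 covers them. In every case $G$, $H$ and their derivatives are uniformly bounded.

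Let $p$ and $q$ be $c_2$ times the first and second error levels in the product, for a small constant $c_2$. In Cases~1--4, reduce $p$ if necessary so that $z=c_2^2\min(\text{product},s)$.

\paragraph{The assumptions hold.}
Take $\widehat\pi_a=1/2$ and let all three initial hazard fits equal $1/4$. Let each library consist of the corresponding contrasts under the base law and under $\bar Q$. For small $c_2$, Assumption~\ref{as:bounded} holds.

Under $P_\sigma$, a shared perturbation changes a control-arm hazard by $O(p)$ or $O(q)$ and leaves its contrast unchanged. A treated perturbation changes the contrast by $O(p)$ or $O(q)$ and leaves the control arm unchanged. A propensity perturbation has size $O(q)$. Under $P_{\bar Q}$, the contrasts belong to their libraries. By \eqref{eq:mix}, a control-arm hazard then changes only if its perturbation is shared, and it changes by $O(z)$, where $z\le\min(p,q)$. So all error bounds in Assumption~\ref{as:radii} hold for small $c_2$.

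It remains to check the effect size. In Cases~1--4, the contrasts in $B$ are $O(z)$ under $\bar Q$, and $z\le c_2^2s$. Under $Q_\pm$ they vanish in Cases~1 and~2. They are $O(p)$ in Cases~3 and~4, where $p\le c_2\alpha_j\le c_2s$. In Cases~5 and~6, they equal their base values under all three laws. Thus $s(X)\le s$ throughout.

\paragraph{The gaps.}
In Cases~1 and~2, $\psi_\pm=0$ because the contrasts in $B$ vanish. In Case~3, $\psi_\pm=\mp p\int\gamma=0$ by \eqref{eq:affine}. In these three cases $\bar\lambda^b$ and $\bar\lambda^{\tb}$ differ only in cause $j$, so \eqref{eq:duhamel} gives
\[
\bar\psi=\int h_j(\bar\lambda_{j1}-\bar\lambda_{j0})+O(z^2).
\]
By \eqref{eq:mix}, this equals $-2z+O(z^2)$ in Case~1 and $-z+O(z^2)$ in Cases~2 and~3.

In Case~4, list the arguments of $\Theta$ in the order $(j,i)$. Write $\lambda_j^\pm,\lambda_i^\pm$ for the treated-arm hazards of $Q_\pm$. Because the perturbation of cause $i$ is shared,
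\[
\psi_\pm=\Theta(\lambda_j^\pm,\lambda_i^\pm)-\Theta(\tfrac14,\lambda_i^\pm).
\]
The function $h_j^b$ evaluated at $(\frac14,\lambda_i^\pm)$ is affine in $\pm q$, say $h_j\pm q\tilde h$. Since $\int h_jG'=0$, \eqref{eq:affine} gives $\psi_+=\psi_-=-z\int\tilde hG'$. With censoring fixed, $\Theta$ applied to the hazards of one arm is linear in the law of that arm. The control arm of $\bar Q$ has the base hazards, so
\[
\psi_*=\Theta(\bar\lambda_{j1},\bar\lambda_{i1})-\Theta(\tfrac14,\tfrac14).
\]
On the other hand, $\bar\psi=\Theta(\bar\lambda_{j1},\bar\lambda_{i1})-\Theta(\frac14,\bar\lambda_{i1})$ if $b_i=1$, and $\bar\psi=\Theta(\bar\lambda_{j1},\frac14)-\Theta(\frac14,\frac14)$ if $b_i=0$. Either way,
\[
\bar\psi-\psi_*=-\int h_i(\bar\lambda_{i1}-\tfrac14)+O(z^2)=z\int h_i^2G^2+O(z^2),
\]
and the last integral is a positive constant.

In Cases~5 and~6, \eqref{eq:affine} shows that $\psi_\pm$ differs from the base effect by $\mp ps'\int\chi_jG'$. So $\psi_*$ is the base effect, and $\psi_+=\psi_-$ in Case~5. Under $\bar Q$, the hazard of cause $j$ receives the same shift $\Delta$ in both regimes, and the other event hazard is unchanged. In Case~6 this holds because $b_j=\tb_j$. By \eqref{eq:duhamel} and \eqref{eq:mix},
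\[
\Gamma=s'\Big|\int\chi_j(u)\,\Delta(u)\exp\Big(-\int_0^u\Delta\Big)\dd u\Big|=s'z\{1+O(z)\}.
\]

For small $c_2$, we thus have $\Gamma\ge c\min(\text{product},s)$ in every case, and the mixture reduction gives the required bound. We also have $\psi_+=\psi_-$ in all cases but the sixth. This gives the last statement of the theorem for the products.

\paragraph{The sampling term.}
We use Assouad's argument. Let $\phi_1,\dots,\phi_k$ be the first $k$ Rademacher functions on $[0,1]$, and take the $2k$ candidates $\pm\phi_l$. Let $\eta=c_3\min(n^{-1/2},s/k)$ for a small constant $c_3$. For $\sigma\in\{-1,1\}^k$, put $\psi_\sigma=\eta\sum_l\sigma_l\phi_l$, which belongs to $\mathcal H$.

Start from the base law with $s'=0$. Multiply the treated-arm survival factor of cause $j_0$ by $1+\psi_\sigma(x)G(u)$, where $G(0)=0$ and $G'=-\gamma^2/h_{j_0}$. By \eqref{eq:affine}, the effect is exactly $\psi_\sigma$. The contrast is $O(k\eta)$ and hence at most $s$. Let $\cD_{j_0}$ consist of these $2^k$ contrasts, let the other libraries be $\{0\}$, and use the base law for the initial fits. All errors in Assumption~\ref{as:radii} are then zero.

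The density of one observation relative to the base law is affine in $\psi_\sigma(x)$, has bounded slope and is bounded below. Changing one sign therefore gives a Kullback--Leibler divergence of $O(\eta^2)$ per observation. For small $c_3$, Pinsker's inequality bounds the total variation distance between the two samples of size $3n$ by $1/2$.

Averaged over $\sigma$, the sign of $\langle\widehat\psi,\phi_l\rangle$ consequently differs from $\sigma_l$ with probability at least $1/4$, for each $l$. It follows that, for some $\sigma$, at least $k/8$ signs are wrong with probability at least $1/7$. On that event, Bessel's inequality gives
\[
\Reg(\widehat\psi)=\|\widehat\psi-\psi_\sigma\|_2^2\ge\frac{k\eta^2}{8}=\frac{c_3^2}{8}\min\Big(\frac kn,\frac{s^2}{k}\Big).
\]
This completes the proof. \qed

\end{document}
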